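\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\blambda}{\boldsymbol{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{myproof}{\par\noindent{\it Proof:~}}{\hfill$\blacksquare$\par}

\begin{document}

\title{ADMM under Cumulative Prospect Theory:\\ A Convergence Proof without Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

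\begin{abstract}
This paper gives a short proof of the convergence theorem of Cui, Jiang, Shi, Xiao and Yan for the alternating direction method of multipliers (ADMM) under cumulative prospect theory. The existing proof follows the augmented Lagrangian through the three updates of an iteration and sums the resulting estimates. We instead compare the solution of the portfolio subproblem with one feasible point. This gives a scalar recursion of Frank--Wolfe type, in which the utility does not appear, and stationarity follows by taking limits. The argument is self-contained and needs fewer hypotheses. The return matrix may have any rank, the utility subproblem need not produce descent, and the multiplier increments need only tend to zero instead of being square summable.
\end{abstract}

\section{Introduction}

In cumulative prospect theory (CPT, \citealp{TK92}), an outcome is valued by its position relative to a reference point $B$ and weighted according to its rank. The standard utility is
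\begin{equation}\label{eq:power}
U(s)=\begin{cases}-\mu(B-s)^{\alpha}, & s\le B,\\ (s-B)^{\alpha}, & s>B,\end{cases}
\end{equation}
with $\mu>1$ and $0<\alpha<1$. If the rows of $R\in\R^{N\times d}$ list the returns of $d$ assets in $N$ scenarios, a CPT investor with feasible set $\cX$ solves
\begin{equation}\label{pb:cpt}
\min_{\x\in\cX}~\Omega(R\x),\qquad\text{where}\quad \Omega(\y)=-\sum_{i=1}^N c_i(y_{[i]})\,U(y_{[i]}).
\end{equation}
Here $y_{[1]}\le\dots\le y_{[N]}$ are the sorted entries of $\y$, and the decision weight $c_i(s)$ equals $a_i$ for $s\le B$ and $b_i$ for $s>B$. The function $\Omega$ is in general neither convex nor smooth. For the utility \eqref{eq:power} it is not even locally Lipschitz.

\citet{Cui} apply the alternating direction method of multipliers (ADMM) to \eqref{pb:cpt} with the splitting $\y=R\x$. Their main result, Theorem~1 of that paper, states that all accumulation points are stationary under conditions on $R$, on the multipliers and on the subproblem solutions. Our purpose is to prove it more simply.

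\subsection{Related Work}

The closest work is the proof in \citet[Appendix A.2]{Cui}. It bounds the change of the augmented Lagrangian in each update, using strong convexity for $\x$, an assumed descent property for $\y$, and an identity for the multiplier. Since the Lagrangian is bounded and the multiplier increments are assumed square summable, summation shows that the steps in $\x$, and then those in $\y$, vanish. The optimality conditions of the two subproblems are then passed to the limit, with the help of an explicit formula for the generalized gradient of $\Omega$. The hypothesis on the multipliers appears earlier in \citet{Xu} and \citet{Bai}. For rank-based losses, \citet[Theorem 1]{Xiao} keep both this hypothesis and the descent property. \citet{Magnusson} treat smooth objectives under the assumption that the multipliers converge.

Other analyses avoid hypotheses on the multipliers by asking more of the objective. \citet{LiPong} and \citet{Wang} use a block with a Lipschitz gradient. Recently, \citet{Lin} handle two nonsmooth blocks by a Lyapunov argument under prox-regularity, subtransversality and a large penalty. \citet{Atenas} dispense with sufficient decrease for other splitting methods, assuming Clarke regularity and vanishing stepsizes. These results do not cover \eqref{pb:cpt}, since $\Omega$ has a concave kink where two gains tie at ranks with $b_i<b_{i+1}$.

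Our tools are classical. The gap function and the form of our recursion come from the method of \citet{FW}; see also \citet{Jaggi}. Testing a proximal step against a point on the segment toward an optimizer is a device used by \citet{Nesterov}. \citet{Gidel} place Frank--Wolfe steps inside an augmented Lagrangian algorithm, whereas here such a step occurs only in the proof. We are not aware of an earlier use of these tools to remove the descent argument from the analysis of nonconvex ADMM.

\subsection{Main Contribution}

Stationarity asks for a multiplier $\blambda$ with two properties: $-\blambda$ is a generalized gradient of $\Omega$ at $R\x$, and $\x$ maximizes the linear function $\langle\blambda,R\,\cdot\,\rangle$ over $\cX$. The $\y$-update supplies the first property at $\y^k$ in every iteration. The failure of the second is measured by the gap
\begin{equation}\label{eq:gap}
g_k=\max_{\bu\in\cX}~\langle\blambda^k,R\bu-R\x^k\rangle\ \ge 0.
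\end{equation}
Let $\sigma$ be the penalty parameter, $D$ the diameter of $R\cX$, and $r_k=\|\y^k-R\x^k\|$. Our observation is that one comparison in the $\x$-subproblem gives
\begin{equation}\label{eq:rec}
g_{k+1}\le(1-t)\,g_k+\frac{\sigma}{2}(r_k+tD)^2+\sigma D\,r_{k+1}\qquad\text{for all } t\in(0,1].
\end{equation}
If $r_k\to0$, then $\limsup_k g_k\le\sigma tD^2/2$ for every such $t$, and so $g_k\to0$.

This replaces the whole descent analysis. We never estimate the value of the Lagrangian, sum a series, or show that successive iterates are close. The hypotheses that served those steps, namely full column rank, descent in $\y$ and square summability, can therefore be dropped. We also need no formula for the generalized gradient of $\Omega$.

Section~\ref{sec:model} records the properties of the model. Section~\ref{sec:admm} states the algorithm and the theorem, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{ap:proofs}; they rely on no result of \citet{Cui}.

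\section{The Decision Problem under CPT}\label{sec:model}

The convergence argument works for an arbitrary function $\Omega:\R^N\to\R$. The structure of CPT is used only to confirm that $\Omega$ is Lipschitz near the limit, and for this the following is enough.

\begin{assumption}\label{as:model}
The weights $a_i,b_i$ in \eqref{pb:cpt} are positive. The utility $U$ is continuous and increasing, with $U(B)=0$. It is continuously differentiable away from $B$, and the one-sided limits $U'(B^-)$ and $U'(B^+)$ exist and are either both finite or both $+\infty$.
\end{assumption}

This includes the model of \citet{Cui}, who further prescribe signs for $U''$ and, on the loss side, for $U'''$. The normalization $U(B)=0$ is implicit there, and it costs nothing when $\Omega$ is continuous. Indeed, if $U(B)\ne0$, continuity forces $a_i=b_i$ for all $i$, and then replacing $U$ by $U-U(B)$ changes $\Omega$ by a constant.

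\section{The ADMM Algorithm and Its Convergence}\label{sec:admm}

For a fixed $\sigma>0$ and $\x\in\cX$, the augmented Lagrangian is
\[
L_\sigma(\x,\y;\blambda)=\Omega(\y)+\langle\blambda,\y-R\x\rangle+\frac{\sigma}{2}\|\y-R\x\|^2 .
\]
Starting from $(\y^0,\blambda^0)$, the algorithm obtains $\x^{k+1}$ by minimizing $L_\sigma(\cdot,\y^k;\blambda^k)$ over $\cX$, and $\y^{k+1}$ by minimizing $L_\sigma(\x^{k+1},\cdot\,;\blambda^k)$, possibly only to stationarity. It then sets
\begin{equation}\label{eq:dual}
\blambda^{k+1}=\blambda^k+\sigma(\y^{k+1}-R\x^{k+1}).
\end{equation}
As in the original theorem, the stopping tolerances are zero, so a run ends only if $\y^k=R\x^k$ and $\y^k=\y^{k-1}$. In that case $(\y^k,\blambda^k)=(\y^{k-1},\blambda^{k-1})$, and the last iteration can be repeated forever. We may thus regard every run as infinite.

Stationarity is expressed through the normal cone
$N_{\cX}(\x)=\{\bv:\langle\bv,\bu-\x\rangle\le0~\ \forall\bu\in\cX\}$
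and the generalized gradient of \citet[Section 2.1]{Clarke},
\begin{equation}\label{eq:clarke}
\begin{aligned}
\partial\Omega(\y)&=\{\bv:\langle\bv,\bh\rangle\le\Omega^\circ(\y;\bh)~\ \forall\bh\in\R^N\},\\
\Omega^\circ(\y;\bh)&=\limsup_{\z\to\y,\ t\downarrow0}\frac{\Omega(\z+t\bh)-\Omega(\z)}{t}.
\end{aligned}
\end{equation}
This definition is normally made where $\Omega$ is locally Lipschitz. We use the same formulas at every point, allowing $\Omega^\circ=\pm\infty$. By the first lemma, this creates no new generalized gradients in the CPT model.

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{as:model}, if $\partial\Omega(\y)\neq\emptyset$, then $\Omega$ is Lipschitz near $\y$.
\end{lemma}

The second lemma is the standard closed graph property \citep[Proposition 2.1.5]{Clarke}. We include its proof to show that no Lipschitz condition is involved.

\begin{lemma}\label{lem:closed}
For any $\Omega:\R^N\to\R$, if $\bv^k\in\partial\Omega(\y^k)$ and $(\y^k,\bv^k)\to(\y,\bv)$, then $\bv\in\partial\Omega(\y)$.
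\end{lemma}

We make one assumption on the multipliers and one on the subproblems.

\begin{assumption}\label{as:mult}
The multipliers $\blambda^k$ are bounded, and $\blambda^{k+1}-\blambda^k\to\bz$.
\end{assumption}

\begin{assumption}\label{as:sub}
For every $k$, the point $\x^{k+1}$ is a global minimizer of $L_\sigma(\cdot,\y^k;\blambda^k)$ over $\cX$, and
\begin{equation}\label{eq:ystat}
\bz\in\partial\Omega(\y^{k+1})+\blambda^k+\sigma(\y^{k+1}-R\x^{k+1}).
\end{equation}
\end{assumption}

We can now state the convergence theorem.

\begin{theorem}\label{thm:main}
Let $R\in\R^{N\times d}$ and $\Omega:\R^N\to\R$ be arbitrary, and let $\cX$ be nonempty, convex and compact. Under Assumptions~\ref{as:mult} and~\ref{as:sub}, every accumulation point $(\x^*,\y^*)$ of the ADMM iterates satisfies
\[
\bz\in R^T\partial\Omega(\y^*)+N_{\cX}(\x^*),\qquad \y^*=R\x^*.
\]
If $\Omega$ is the CPT objective in \eqref{pb:cpt} and Assumption~\ref{as:model} holds, then in addition $\Omega$ is Lipschitz near $\y^*$.
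\end{theorem}

Theorem~1 of \citet{Cui} is a special case. It reaches the same stationarity condition for the CPT objective under our hypotheses together with three more:
\[
R^TR\succ0,\qquad \sum_{k}\|\blambda^{k+1}-\blambda^k\|^2<\infty,\qquad
L_\sigma(\x^{k+1},\y^{k+1};\blambda^k)\le L_\sigma(\x^{k+1},\y^{k};\blambda^k).
\]
The first fails whenever there are more assets than scenarios, as in some of their experiments. The third is a property that they observe numerically for their pooling-adjacent-violators solver but do not prove. The last sentence of Theorem~\ref{thm:main} also settles a point left implicit in their proof: for the utility \eqref{eq:power}, the iterates cannot accumulate at a point where $\Omega$ fails to be Lipschitz.

The following two remarks are not used in the proof.

\begin{remark}
If $\Omega$ is locally Lipschitz everywhere, Assumption~\ref{as:mult} reduces to $r_k\to0$. In that case the $\y^k$ lie in an open ball on which $\Omega$ has a Lipschitz constant $K$, and $-\blambda^k\in\partial\Omega(\y^k)$ gives $\|\blambda^k\|\le K$ for $k\ge1$. For such objectives, asymptotic feasibility already implies stationarity.
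\end{remark}

\begin{remark}
The vanishing of the steps in $\y$, an intermediate goal of the original proof, is now a consequence. Taking $\x=\x^k$ in \eqref{eq:compare} below gives $\|\y^k-R\x^{k+1}\|^2\le r_k^2+2g_k/\sigma$. Hence $\|\y^{k+1}-\y^k\|\le r_{k+1}+(r_k^2+2g_k/\sigma)^{1/2}\to0$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have derived the convergence theorem of \citet{Cui} from the single recursion \eqref{eq:rec} and the closedness of the generalized gradient. The proof removes the rank and descent conditions and weakens the condition on the multipliers. Like the original, the theorem remains conditional: we do not claim that every run satisfies Assumption~\ref{as:mult}, and we have not revisited the solvers for the $\y$-subproblem.

\appendix
\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}

\begin{myproof}
Let $m>0$ and $M$ be the smallest and largest of the weights $a_i,b_i$. Since $U(B)=0$, the function $\Omega$ is continuous. Move the $j$th coordinate of a point $\z$ through $[z_j,z_j+t]$, and cut this interval at $B$ and at the values of the other coordinates. On each piece, as a function of the moving coordinate $s$, $\Omega$ equals a constant minus $c\,U(s)$ for a single weight $c\in[m,M]$. Adding over the pieces gives
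\begin{equation}\label{eq:sandwich}
m\,[U(z_j+t)-U(z_j)]\le\Omega(\z)-\Omega(\z+t\e_j)\le M\,[U(z_j+t)-U(z_j)],
\end{equation}
where $\e_j$ is the $j$th unit vector.

If $U$ is Lipschitz near every $y_j$, then \eqref{eq:sandwich}, applied one coordinate at a time, shows that $\Omega$ is Lipschitz on a box around $\y$. Otherwise $y_j=B$ for some $j$ and $U'(B^-)=U'(B^+)=+\infty$. By the mean value theorem on each side of $B$, we then have $[U(s+t)-U(s)]/t\to+\infty$ as $s\to B$ and $t\downarrow0$. The left inequality in \eqref{eq:sandwich} yields $\Omega^\circ(\y;\e_j)=-\infty$, so $\partial\Omega(\y)=\emptyset$.
\end{myproof}

\medskip
The infinite slope at $B$ is used in a similar way, for minimizers of the $\y$-subproblem, in \citet[Lemma 4]{Cui}.

\subsection{Proof of Lemma~\ref{lem:closed}}

\begin{myproof}
Fix $\bh$. By \eqref{eq:clarke}, there are $\z^k$ and $t_k$ with $\|\z^k-\y^k\|<1/k$, $0<t_k<1/k$ and
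\[
\frac{\Omega(\z^k+t_k\bh)-\Omega(\z^k)}{t_k}\ge\langle\bv^k,\bh\rangle-\frac1k .
\]
Since $\z^k\to\y$ and $t_k\to0$, it follows that $\Omega^\circ(\y;\bh)\ge\langle\bv,\bh\rangle$.
\end{myproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{myproof}
Let $D$ be the diameter of $R\cX$. For $k\ge1$, let $g_k$ be the gap \eqref{eq:gap} and $r_k=\|\y^k-R\x^k\|$. By \eqref{eq:dual} and Assumption~\ref{as:mult}, $\sigma r_k=\|\blambda^k-\blambda^{k-1}\|\to0$.

The minimality of $\x^{k+1}$ says that, for every $\x\in\cX$,
\begin{equation}\label{eq:compare}
\langle\blambda^k,R\x-R\x^{k+1}\rangle+\frac{\sigma}{2}\|\y^k-R\x^{k+1}\|^2\le\frac{\sigma}{2}\|\y^k-R\x\|^2 .
\end{equation}
Let $\bu$ maximize $\langle\blambda^k,R\,\cdot\,\rangle$ over $\cX$, and take $\x=(1-t)\x^k+t\bu$ with $t\in(0,1]$. Dropping the square on the left, we get
\[
\langle\blambda^k,R\bu-R\x^{k+1}\rangle-(1-t)\,g_k\le\frac{\sigma}{2}(r_k+tD)^2 .
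\]
The first term is the maximum defining $g_{k+1}$ with $\blambda^k$ in place of $\blambda^{k+1}$, so it is at least $g_{k+1}-D\|\blambda^{k+1}-\blambda^k\|$. This proves \eqref{eq:rec}, that is,
\[
g_{k+1}\le(1-t)\,g_k+\frac{\sigma}{2}(r_k+tD)^2+\sigma D\,r_{k+1}.
\]
The case $t=1$ shows that $\bar g=\limsup_k g_k$ is finite. For each fixed $t$, upper limits give $\bar g\le(1-t)\bar g+\sigma t^2D^2/2$, or $\bar g\le\sigma tD^2/2$. Letting $t\downarrow0$, we conclude that $g_k\to0$.

Since the multipliers are bounded, there is a subsequence along which $(\x^k,\y^k,\blambda^k)\to(\x^*,\y^*,\blambda^*)$ for some $\blambda^*$. Then $\x^*\in\cX$, and $r_k\to0$ gives $\y^*=R\x^*$. From $g_k\to0$ we get $\langle\blambda^*,R\x-R\x^*\rangle\le0$ for all $\x\in\cX$, that is, $R^T\blambda^*\in N_{\cX}(\x^*)$. Finally, \eqref{eq:dual} and \eqref{eq:ystat} say that $-\blambda^k\in\partial\Omega(\y^k)$, so $-\blambda^*\in\partial\Omega(\y^*)$ by Lemma~\ref{lem:closed}. Therefore
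\[
\bz=R^T(-\blambda^*)+R^T\blambda^*\in R^T\partial\Omega(\y^*)+N_{\cX}(\x^*).
\]
As $\partial\Omega(\y^*)\ne\emptyset$, the last assertion of the theorem follows from Lemma~\ref{lem:lip}.
\end{myproof}

\end{document}
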